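# Deterministic Saddle Point Seeking with Lagrangian Measurements Can Be as Hard as Identifying the Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many exact, adaptively chosen values of the Lagrangian a deterministic method needs to solve a convex program with $n$ variables and $m$ constraints. Suppose that $\min\{n,m\}$ exceeds an absolute constant. For a normalized class with affine constraints, accuracy $1/(nm)$ requires $\Theta(nm)$ measurements in the worst case, which is the cost of identifying all the constraints. For $n\ge 2m$, the same holds at constant accuracy for the objective $\frac12\|x\|^2$ and independent affine constraints with condition number at most $m^2$. Random probing solves these two classes with $O(n^2)$ and $O(m^2+n\ln m)$ measurements, respectively, so the cost of determinism is unbounded. When the smaller dimension is large enough relative to the accuracy $\varepsilon$ and the condition number $\kappa$, we also obtain the sharp deterministic orders $\Theta((n+m)/\varepsilon)$ for smooth programs and $\Theta(n\kappa\ln(1/\varepsilon))$ for the second class.

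*Keywords:* convex optimization, saddle points, extremum seeking, Lagrangian measurements, lower bounds, randomization.

## 1. INTRODUCTION

We consider the convex program

$$\min_{x\in\mathbb R^n}F(x)\quad\text{s.t. } g_j(x)\le 0,\ j=\overline{1,m},\tag{1}$$

whose data can be observed only through the Lagrangian

$$L(x,\lambda)=F(x)+\lambda^\top g(x),\qquad \lambda\in\mathbb R^m_+ .\tag{2}$$

Grushkovskaya and Ebenbauer (2016) showed that this one scalar signal suffices to coordinate a group of agents. They excite both $x$ and $\lambda$ periodically, approximate a saddle point flow, and obtain practical uniform asymptotic stability of the saddle points. The earlier scheme of Dürr et al. (2013) measures the constraints separately, and one motivation for using only (2) is that less information has to be shared.

We ask how large this saving can be. A gradient of $L$ can be imitated with about $n+m$ values, and affine constraints can be identified outright with about $nm$ values. A better excitation pattern might need far fewer. We show that, in the regimes below, no deterministic pattern improves on these two strategies by more than a constant factor, whereas random probing can.

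The classes in the table are defined in Section 2. We write $\bar n=\max\{n,m\}$ and $\underline n=\min\{n,m\}$, and $C$ is an absolute constant.

| Class | Regime | Deterministic | Randomized |
|---|---|---|---|
| Narrow affine bands | $\underline n\ge C$, $\varepsilon=1/(nm)$ | $\Theta(nm)$ | $O(n^2)$ |
| Regular | $n\ge2m$, $m\ge C$, $\kappa=m^2$, $\varepsilon=1/16$ | $\Theta(nm)$ | $O(m^2+n\ln m)$ |
| Regular | $n\ge 2m$, $m\ge C\kappa\ln^2(\kappa/\varepsilon)$, $\kappa\ge600$, $\varepsilon\le1/16$ | $\Theta(n\kappa\ln\frac1\varepsilon)$ | $O(m^2+n\ln\frac\kappa\varepsilon)$ |
| Smooth | $C(\ln\bar n)/\underline n\le\varepsilon\le10^{-3}$ | $\Theta((n+m)/\varepsilon)$ | not studied here |

Lower bounds for gradient and matrix-vector oracles were proved by Nemirovsky (1992), Ouyang and Xu (2021), and Dereziński et al. (2026). They count vectors and do not determine how many scalars must be measured. Exact function values in convex minimization were treated by Kerger (2026), Zhang et al. (2026), and Wu et al. (2026). Quadratic bounds for exact problems on square matrices with vector-matrix-vector queries appear in Rashtchian et al. (2020) and Childs et al. (2021).

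The closest result known to us is due to Dorn et al. (2026). For bilinear games on unit balls, they prove that $\Omega(\underline n\min\{\underline n,\varepsilon^{-1/2}\})$ values are needed, even with randomization. The available upper bounds are $O(nm)$ and $O((n+m)/\varepsilon)$; for the latter, see Sadiev et al. (2021). For deterministic methods, we reach both upper bounds in the regimes above.

The main new feature is that the *larger* dimension multiplies the number of iterations. When $n$ and $m$ are far apart, our $\Omega(nm)$ bounds are false for randomized methods, so they cannot follow from an argument that also covers such methods.

The proof uses the classical idea of hiding a bidiagonal matrix in adaptively chosen bases (Nemirovsky, 1992). The usual step takes each new basis vector orthogonal to all earlier queries. That step fails here, because the queries can span both spaces early in the run. We instead add compensating terms that hide each new link from the past measurements. Their size is controlled by a log-determinant scaling, in the spirit of Forster (2002) and Gurvits (2004), combined with the Borsuk–Ulam theorem. Our upper bounds use standard tools, including sketching (Sarlós, 2006) and randomized preconditioning (Rokhlin and Tygert, 2008).

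Section 2 fixes the model and recalls some known facts. Section 3 contains the construction, and Section 4 applies it to problem (1). Section 5 treats random probing.

## 2. PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean and operator norms. For matrices, $\langle X,Y\rangle=\operatorname{tr}X^\top Y$, with norm $\|\cdot\|_F$. The orthogonal projector onto a subspace $\mathcal H$ is $P_{\mathcal H}$, the vector of ones is $\mathbf 1$, and $z_+$ is the positive part of a vector $z$.

### 2.1 Measurement model

**Definition 1.** A *deterministic method with $N$ measurements* observes $L$ at $N$ points of $\mathbb R^n\times\mathbb R^m_+$ and then returns an output. Each point, and the output, is an arbitrary function of the values observed before it. For a class $\mathcal C$, let $N(\mathcal C,\varepsilon)$ be the least $N$ for which some such method returns an $\varepsilon$-solution of every problem in $\mathcal C$.

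There is no restriction on memory, computation or motion. The definition therefore covers every deterministic sampled-data controller driven by (2), for any known agent dynamics.

### 2.2 Problem classes

The *smooth class* $\mathcal P$ consists of the problems (1) with convex $C^2$ data that satisfy the following assumptions.

**A1** $F$ is strictly convex and the Slater condition holds.

**A2** $\|\nabla^2L(x,\lambda)\|\le2$ for $\|x\|\le2$, $\lambda\ge0$, $\|\lambda\|\le2$.

**A3** There is a saddle point with $\|x^*\|\le1$ and $\|\lambda^*\|\le1$.

An *$\varepsilon$-solution* is a point $\hat x$ with $\|\hat x\|\le1$, $F(\hat x)\le F(x^*)+\varepsilon$ and $\|g(\hat x)_+\|\le\varepsilon$.

The subclass $\mathcal P_{\rm band}\subset\mathcal P$, for $m\ge2$, consists of the problems of the form

$$F(x)=\tfrac\mu2\|x\|^2,\qquad g(x)=\begin{pmatrix}Gx-h-\tau\mathbf 1\\ h-Gx-\tau\mathbf 1\end{pmatrix},\qquad 0<\mu,\tau\le\bar n^{-3}.\tag{3}$$

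Here $G$ has $\lfloor m/2\rfloor$ rows, and $g_m\equiv-1$ is appended if $m$ is odd.

The *regular class* $\mathcal P_{\rm reg}(\kappa)$ consists of the problems with

$$F(x)=\tfrac12\|x\|^2,\quad g(x)=b-Ax,\quad \kappa^{-2}I\preceq AA^\top\preceq I,\quad\|\lambda^*-2\cdot\mathbf 1\|\le1.$$

All constraints are then active with positive multipliers. The saddle point is unique and satisfies $AA^\top\lambda^*=b$ and $x^*=A^\top\lambda^*$. For this class, an *$\varepsilon$-solution* is a pair $(\hat x,\hat\lambda)$ within distance $\varepsilon$ of the saddle point.

### 2.3 Auxiliary facts

**F1** (Nemirovski, 2004). Let a convex-concave function have a $\Lambda$-Lipschitz gradient on a product of compact convex sets of diameter at most $D$. After $k$ steps, the averaged projected extragradient method has duality gap $O(\Lambda D^2/k)$.

**F2** (Saad, 2003). If $\kappa^{-2}I\preceq H\preceq I$, then $k$ Chebyshev steps for $H\lambda=b$ multiply the Euclidean error by at most $2\big(\frac{\kappa-1}{\kappa+1}\big)^k$.

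**F3** (Davidson and Szarek, 2001). Let $S$ have $100k$ rows and independent $\mathcal N(0,1/(100k))$ entries. With probability at least $1-2e^{-k/2}$, the bounds $0.8\|z\|\le\|Sz\|\le1.2\|z\|$ hold throughout a given subspace of dimension at most $k$.

**F4** (Borsuk–Ulam). A continuous odd map from the unit sphere of a Euclidean space to a space of smaller dimension has a zero.

**Lemma 1.** *Let $0\prec\Sigma\preceq I$ be an operator on a Euclidean space, let $Q(\Xi)=\langle\Xi,\Sigma^{-1}\Xi\rangle$, and let $\mathcal K$ be a subspace. There is a symmetric operator $\Sigma_{\mathcal K}$ with range in $\mathcal K$ such that*

$$0\preceq\Sigma_{\mathcal K}\preceq\Sigma,\qquad\operatorname{tr}(\Sigma-\Sigma_{\mathcal K})\le\operatorname{codim}\mathcal K,\qquad Q(\Sigma_{\mathcal K}H)=\langle H,\Sigma_{\mathcal K}H\rangle\ \text{ for all }H.$$

**Proof.** Take $\Sigma_{\mathcal K}=\Sigma^{1/2}\Pi\Sigma^{1/2}$, where $\Pi$ is the orthogonal projector onto $\Sigma^{-1/2}\mathcal K$. ∎

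## 3. HIDING A CHAIN FROM LINEAR MEASUREMENTS

In this section the unknown is a matrix $B\in\mathbb R^{M\times d}$. A measurement is any number $\langle H,B\rangle$, with $H$ chosen by the method. Throughout the section,

$$\gamma=10^{-3},\qquad K=\lfloor\gamma M/2\rfloor,\qquad1\le d\le K,\qquad R\ge3 .$$

In particular, $M\ge2000$. Given $\beta_1,\dots,\beta_T\in[0,1]$, define $J\in\mathbb R^{T\times(T+1)}$ by

$$(J\xi)_k=\xi_{k-1}-\beta_k\xi_k,\qquad k=\overline{1,T}.$$

The next theorem says that a deterministic method needs $K$ measurements for each link of this chain, however large $M$ is compared with $d$.

**Theorem 1.** *Let $T\ge1$, $0<\delta\le1$, and*

$$d\ge10^4\,T\,\frac{\ln(7RT/\delta)}{\ln R}.\tag{4}$$

*Fix a unit vector $w_0\in\mathbb R^d$. Consider a deterministic method that makes $N$ linear measurements, $1\le N\le KT$, and returns $\hat p\in\mathbb R^M$ and $\hat q\in\mathbb R^d$.*

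*Then there are a matrix $B$ and matrices $W=[w_0,\dots,w_T]$, $Y=[y_1,\dots,y_T]$ with orthonormal columns such that*

$$\|B\|\le24R,\qquad\|BW-YJ\|\le\delta,\qquad\|B^\top Y-WJ^\top\|\le\delta.\tag{5}$$

*Moreover, the outputs of the method on $B$ satisfy $\hat p\perp y_k$ and $\hat q\perp w_k$ for all $k\ge N/K$.*

### 3.1 Free directions

Put $\eta=\delta/(6RT)$. For a subspace $\mathcal H\subset\mathbb R^{M\times d}$ and a $d\times d$ matrix $\Gamma\succeq0$, define operators on $\mathbb R^{M\times d}$ by

$$\Phi\,\Xi=\eta^{-1}P_{\mathcal H}(\Xi\,\Gamma^{1/2}),\qquad\Sigma=(I+\Phi^*\Phi)^{-1}.$$

Note that $I-\Sigma=\Phi^*(I+\Phi\Phi^*)^{-1}\Phi$. For a unit vector $a$, let $P_a\Xi=\Xi aa^\top$, which is an orthogonal projector of rank $M$.

The space $\mathcal H$ will contain the past measurements. The number $\operatorname{tr}P_a(I-\Sigma)$ indicates how many of the $M$ degrees of freedom of $\Xi a$ they have used up.

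**Definition 2.** Let $V\subset\mathbb R^d$ be a subspace. A unit vector $w\perp V$ is *free for $(\mathcal H,V)$* if there is a matrix $0\preceq\Gamma\preceq I$ with range in $V+\mathbb Rw$ such that $\Gamma w=\theta w$ with $\theta\ge R^{-2}$, and

$$\operatorname{tr}P_a(I-\Sigma)\le\gamma M\quad\text{for every unit }a\in\mathbb R^d.\tag{6}$$

To find free directions, put $\ell(\mathcal H,\Gamma)=\ln\det(I+\Phi\Phi^*)$. This is the log-determinant of the compression to $\mathcal H$ of the operator $H\mapsto H+\eta^{-2}H\Gamma$, which is at least $I$. Hence $\ell$ is nonnegative and nondecreasing in $\Gamma$. By eigenvalue interlacing, it is also nondecreasing in $\mathcal H$.

For a subspace $U\subset\mathbb R^d$, define

$$\Psi(\mathcal H,U)=\min_\Gamma\big\{\ell(\mathcal H,\Gamma)+\gamma M\operatorname{tr}_U(\Gamma-I-\ln\Gamma)\big\},\tag{7}$$

where $\Gamma$ is positive definite on $U$ and zero on $U^\perp$. The second term is nonnegative and has compact sublevel sets, so the minimum is attained. The function $\Psi$ is nondecreasing in $\mathcal H$, and the choice $\Gamma=P_U$ gives

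$$0\le\Psi(\mathcal H,U)\le\dim\mathcal H\cdot\ln(1+\eta^{-2}).\tag{8}$$

**Lemma 2.** *Let $V$ and $\mathcal Z$ be orthogonal subspaces of $\mathbb R^d$ with $\dim \mathcal Z>\dim V$. There is a unit vector $w\in \mathcal Z$ that either is free for $(\mathcal H,V)$ or satisfies*

$$\Psi(\mathcal H,V+\mathbb Rw)\ge\Psi(\mathcal H,V)+\gamma M\ln R.\tag{9}$$

**Proof.** *Step 1: the minimizer in (7) is unique.* Two admissible matrices are joined by a curve $\Gamma_t=\Gamma^{1/2}e^{t\Lambda}\Gamma^{1/2}$, with $\Lambda$ symmetric and supported on $U$. Let $\mathcal E_t$ denote right multiplication by $e^{t\Lambda}$, and let $\Phi$ correspond to $\Gamma$. Then

$$\ell(\mathcal H,\Gamma_t)=\ln\det(I+\Phi\mathcal E_t\Phi^*)=\ln\det(I+\mathcal E_t\Phi^*\Phi).$$

Expand the last determinant in principal minors, in an orthonormal basis that diagonalizes $\mathcal E_t$. It is a sum of exponentials in $t$ with nonnegative coefficients, so its logarithm is convex. Also, $\operatorname{tr}_U\ln\Gamma_t$ is affine, and $\operatorname{tr}\Gamma_t$ is strictly convex unless $\Lambda=0$. Uniqueness follows.

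*Step 2: the minimizer satisfies $\Gamma\preceq I$ and (6).* For a unit vector $a\in U$, differentiate the objective along $\Gamma^{1/2}(I+taa^\top)\Gamma^{1/2}$ at $t=0$. This gives

$$\operatorname{tr}P_a(I-\Sigma)=\gamma M(1-a^\top\Gamma a).$$

The left side is nonnegative, so $\Gamma\preceq I$. The right side is at most $\gamma M$, so (6) holds on $U$. It extends to $\mathbb R^d$ because $\Phi(ya^\top)=\Phi(y(P_Ua)^\top)$ for all $y$ and $a$.

*Step 3: choice of $w$.* For a unit vector $w\in \mathcal Z$, let $\Gamma(w)$ be the minimizer for $U=V+\mathbb Rw$. Identify $U$ with $V\oplus\mathbb R$. The objective is then jointly continuous in $w$ and $\Gamma$, and by (8) its minimizers lie in one compact set. Uniqueness therefore implies that $\Gamma(w)$ is continuous.

Since $\Gamma(-w)=\Gamma(w)$, the map $w\mapsto P_V\Gamma(w)w$ is odd. By F4 it has a zero $w$. At this zero,

$$\Gamma(w)=\Gamma_V+\theta ww^\top,$$

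where $\theta>0$ and $\Gamma_V$ is admissible for $V$. If $\theta\ge R^{-2}$, then $w$ is free by Step 2. Otherwise, monotonicity of $\ell$ in $\Gamma$ gives

$$\Psi(\mathcal H,V+\mathbb Rw)\ge\Psi(\mathcal H,V)+\gamma M(\theta-1-\ln\theta),$$

and $\theta-1-\ln\theta\ge2\ln R-1\ge\ln R$. ∎

### 3.2 Linking two free directions

Two free directions can be joined by a perturbation that the measurements barely see. This remains true after $\gamma M$ further measurements have been aimed at the older direction.

**Lemma 3.** *Let $\mathcal H\subset\mathcal H'\subset\mathcal H''$ with $\dim\mathcal H'-\dim\mathcal H\le\gamma M$. Let $w$ be free for $(\mathcal H,V)$ and let $w'$ be free for $(\mathcal H'',V')$. Let $\beta\in[0,1]$, and let $\mathcal Y_0\subset\mathbb R^M$ be a subspace of dimension at most $\gamma M$.*

*Then there are a unit vector $y\perp\mathcal Y_0$ and a matrix $Z$ with rows in $V+V'$ and $Z^\top y=0$, such that $X=y(w-\beta w')^\top+Z$ satisfies*

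$$\|X\|_F\le6R,\qquad\|P_{\mathcal H'}X\|_F\le6R\eta.$$

**Proof.** Let $\Gamma_i,\theta_i,\Phi_i,\Sigma_i$, $i=1,2$, correspond to $w$ and $w'$. For $\Xi=(\Xi_1,\Xi_2)\in\mathbb R^{M\times2d}$, put

$$X(\Xi)=\Xi_1\Gamma_1^{1/2}+\Xi_2\Gamma_2^{1/2},\qquad\Sigma=\Sigma_1\oplus\Sigma_2,$$

$$Q(\Xi)=\langle\Xi,\Sigma^{-1}\Xi\rangle=\|\Xi\|_F^2+\|\Phi_1\Xi_1\|_F^2+\|\Phi_2\Xi_2\|_F^2.$$

Adding the bounds for the two blocks shows that (6) holds for this $\Sigma$ and every unit $a\in\mathbb R^{2d}$.

Let $\mathcal K=\{\Xi:X(\Xi)\perp\mathcal H'\cap\mathcal H^\perp\}$. Its codimension is at most $\gamma M$. On $\mathcal K$ we have $P_{\mathcal H'}X(\Xi)=P_{\mathcal H}X(\Xi)$. Since $\mathcal H\subset\mathcal H''$, it follows that

$$\|X(\Xi)\|_F^2\le2Q(\Xi),\qquad\|P_{\mathcal H'}X(\Xi)\|_F^2\le2\eta^2Q(\Xi)\qquad(\Xi\in\mathcal K).\tag{10}$$

Let $S\subset\mathbb R^{2d}$ be the plane spanned by $(w,0)$ and $(0,w')$, and let $P=P_{(w,0)}+P_{(0,w')}$. Put

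$$v=(\theta_1^{-1/2}w,\,-\beta\theta_2^{-1/2}w')\in S.$$

Then $\|v\|^2\le2R^2$ and $X(yv^\top)=y(w-\beta w')^\top$. We will find a unit $y\perp\mathcal Y_0$ and $\Xi\in\mathcal K$ with

$$P\Xi=yv^\top,\qquad\Xi^\top y=v,\qquad Q(\Xi)\le8\|v\|^2.\tag{11}$$

*Step 1: prescribing the two columns.* By (6) and Lemma 1, $\operatorname{tr}P(I-\Sigma_{\mathcal K})\le3\gamma M$. Hence the compression of $\Sigma_{\mathcal K}$ to the range of $P$ has at most $6\gamma M$ eigenvalues below $1/2$.

Let $\mathcal Y$ be the space of all $y\perp\mathcal Y_0$ for which $yv^\top$ is orthogonal to the corresponding eigenvectors. Then $\dim\mathcal Y\ge(1-7\gamma)M$.

For each unit $y\in\mathcal Y$, there is $H$ in the range of $P$ with $P\Sigma_{\mathcal K}H=yv^\top$ and $\|H\|_F\le2\|v\|$. The matrix $\Xi^0=\Sigma_{\mathcal K}H\in\mathcal K$ satisfies

$$P\Xi^0=yv^\top,\qquad Q(\Xi^0)=\langle H,yv^\top\rangle\le2\|v\|^2.$$

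*Step 2: the other columns remain mostly free.* Let $\Sigma_0$ be the operator of Lemma 1 for $\mathcal K\cap\ker P$. Then

$$\operatorname{tr}(\Sigma-\Sigma_0)\le2M+\gamma M,\qquad\operatorname{tr}P(\Sigma-\Sigma_0)=\operatorname{tr}P\Sigma\ge2M-2\gamma M.$$

For a unit $a\perp S$, the projectors $P_a$ and $P$ have orthogonal ranges. As $\Sigma-\Sigma_0\succeq0$, we obtain $\operatorname{tr}P_a(\Sigma-\Sigma_0)\le3\gamma M$. Together with (6), this gives

$$\operatorname{tr}P_a(I-\Sigma_0)\le4\gamma M.\tag{12}$$

*Step 3: choice of $y$.* Let $z$ be a standard Gaussian vector in $\mathcal Y$. For a unit $a\perp S$, put

$$f_a(z)=\|(I-\Sigma_0)^{1/2}(za^\top)\|_F^2.$$

This quadratic form has eigenvalues $\nu_i\in[0,1]$, whose sum is at most $4\gamma M$ by (12). Therefore

$$\mathbb E\,e^{f_a(z)/4}=\prod_i(1-\nu_i/2)^{-1/2}\le e^{2\gamma M}.$$

Take a $1/2$-net of the unit sphere of $S^\perp$ with at most $5^{2d}\le e^{2\gamma M}$ points. The probability that $f_a(z)>M/16$ at some point of the net is at most $e^{4\gamma M-M/64}<1/2$. By Chebyshev's inequality, the probability that $\|z\|^2<M/2$ is also less than $1/2$.

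Thus some unit $y\in\mathcal Y$ has $f_a(y)\le1/8$ on the net. The norm of a linear map is at most twice its maximum on a $1/2$-net. Hence $f_a(y)\le1/2$ for every unit $a\perp S$.

*Step 4: correcting the row.* By Step 3, the symmetric operator $\Lambda a=(\Sigma_0(ya^\top))^\top y$ on $S^\perp$ satisfies $\Lambda\succeq I/2$. The vector $\zeta=(\Xi^0)^\top y-v$ lies in $S^\perp$, and

$$\|\zeta\|^2\le\|\Xi^0\|_F^2-\|v\|^2\le\|v\|^2.$$

Put $\Xi^1=\Sigma_0\big(y(\Lambda^{-1}\zeta)^\top\big)$. Then $\Xi^1\in\mathcal K\cap\ker P$, $(\Xi^1)^\top y=\zeta$, and $Q(\Xi^1)=\zeta^\top\Lambda^{-1}\zeta\le2\|v\|^2$. Hence $\Xi=\Xi^0-\Xi^1$ satisfies (11).

Finally, take $Z=X(\Xi-yv^\top)$. By (11), $Z^\top y=0$, and the rows of the two blocks of $\Xi-yv^\top$ are orthogonal to $w$ and $w'$, respectively. The matrix $\Gamma_1^{1/2}$ maps $w^\perp$ into $V$, and $\Gamma_2^{1/2}$ maps $w'^\perp$ into $V'$. So the rows of $Z$ lie in $V+V'$. The norm bounds follow from (10), since $2Q(\Xi)\le32R^2$. ∎

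### 3.3 Proof of Theorem 1

We build $B=E_1+\dots+E_T$ in stages. Write

$$B_k=E_1+\dots+E_k,\qquad D_k=E_k+D_{k-2},\qquad B_0=D_0=D_{-1}=0.$$

Let $\mathcal L_k$ and $\mathcal N_k$ be the spans of the left and right singular vectors of $D_k$ with singular values above $6R$. These spaces serve only to keep $\|B\|$ bounded.

Start with $\mathcal H_0=\{0\}$ and $V_0=\{0\}$. The vector $w_0$ is free for this pair, with $\Gamma=w_0w_0^\top$. Stage $k=\overline{1,T}$ has four steps.

**(a)** Answer the next $K$ measurements, or all remaining ones, according to $B_{k-1}$. Let $\mathcal H_k'$ be spanned by $\mathcal H_{k-1}$, the matrices of these measurements and, if $k\ge2$, all matrices $y_{k-1}a^\top$. The dimension grows by at most $K+d\le\gamma M$. If $k\ge N/K$, the outputs $\hat p,\hat q$ are now known.

**(b)** Let $\mathcal H_k$ be spanned by $\mathcal H'_k$, all matrices with columns in $\mathcal L_{k-1}$, and all matrices with rows in $\mathcal N_{k-1}$.

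**(c)** Start from $V=V_{k-1}$. Apply Lemma 2 to $\mathcal H_k$, taking for $\mathcal Z$ the space orthogonal to $V$, to $w_0,\dots,w_{k-1}$, and to $\hat q$ if it is known. If the resulting vector is not free, add it to $V$ and repeat. Once it is free, call it $w_k$ and put $V_k=V$.

**(d)** Apply Lemma 3 to $\mathcal H_{k-1}\subset\mathcal H_k'\subset\mathcal H_k$, the vectors $w_{k-1},w_k$, and $\beta_k$. Let $\mathcal Y_0$ be spanned by the columns of $B_{k-1}$, by $y_1,\dots,y_{k-1}$, and by $\hat p$ if it is known. Its dimension is at most $d+T\le\gamma M$. The lemma gives $y_k$, $Z_k$ and $X_k$. Put

$$E_k=X_k-P_{\mathcal H_k'}X_k.$$

By changing the signs of both $y_k$ and $Z_k$ if necessary, we ensure that $\langle E_k,D_{k-2}\rangle\le0$. We have

$$E_k\perp\mathcal H_k',\qquad\|E_k\|_F\le6R,\qquad\|E_k-X_k\|_F\le\delta/T.\tag{13}$$

*The norm stays bounded.* The choice of signs gives $\|D_k\|_F^2\le\lceil k/2\rceil(6R)^2$. Thus $\mathcal L_k$ and $\mathcal N_k$ have dimension at most $\lceil k/2\rceil$.

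Since $E_{k+2}\perp\mathcal H_{k+1}$, the matrix $E_{k+2}$ annihilates $\mathcal N_k$ and its transpose annihilates $\mathcal L_k$. The singular triples of $D_k$ with values above $6R$ therefore persist in $D_{k+2}$, while the complementary block of $D_{k+2}$ has norm at most $12R$. By induction,

$$\|D_k\|\le12R,\qquad\mathcal L_k\subset\mathcal L_{k+2},\qquad\mathcal N_k\subset\mathcal N_{k+2}.$$

In particular, $\|B_k\|=\|D_k+D_{k-1}\|\le24R$.

*Step (c) can always be completed.* The inclusions just proved, applied to the stages before $k$, give

$$\dim\mathcal H_k\le k\gamma M+(k-1)(M+d)\le2MT.$$

Each enlargement of $V$ increases $\Psi$ by at least $\gamma M\ln R$, and enlarging $\mathcal H$ cannot decrease $\Psi$. By (8), at every moment

$$\dim V\le\frac{2T\ln(1+\eta^{-2})}{\gamma\ln R}\le4000\,T\,\frac{\ln(7RT/\delta)}{\ln R}.$$

By (4), $\dim\mathcal Z\ge d-\dim V-T-1>\dim V$. So Lemma 2 always applies, and the repetition in (c) ends.

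*The answers are those of $B$.* A measurement made in stage $k$ is orthogonal to $E_l$ for every $l\ge k$. Its value on $B$ thus equals its value on $B_{k-1}$. Since the method is deterministic, its run on $B$ is the one we simulated. The claims about $\hat p$ and $\hat q$ follow from (c) and (d).

*The matrix contains the chain.* The vectors $w_k$ are orthonormal and orthogonal to $V_T$, which contains the rows of every $Z_k$. Thus $\sum_kX_kW=YJ$, and (13) gives $\|BW-YJ\|\le\delta$.

Step (d) gives $B_{k-1}^\top y_k=0$, and step (a) gives $E_l^\top y_k=0$ for $l>k$. Hence $B^\top y_k=E_k^\top y_k$. This vector is within $\delta/T$ of $X_k^\top y_k=w_{k-1}-\beta_kw_k$, which proves the last inequality in (5). ∎

## 4. DETERMINISTIC SADDLE POINT SEEKING

In the problems below, the constraint matrix depends affinely on $B$, and all other data are fixed in advance. Each value of $L$ is therefore a known number plus one linear measurement of $B$, so Theorem 1 applies.

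### 4.1 Smooth problems

**Theorem 2.** *There is an absolute constant $C$ such that the following hold.*

*(i) If $C(\ln\bar n)/\underline n\le\varepsilon\le10^{-3}$, then both $N(\mathcal P,\varepsilon)$ and $N(\mathcal P_{\rm band},\varepsilon)$ are $\Theta((n+m)/\varepsilon)$.*

*(ii) If $\underline n\ge C$ and $0<\varepsilon\le1/(nm)$, then $N(\mathcal P_{\rm band},\varepsilon)=\Theta(nm)$.*

Both lower bounds come from one estimate.

**Lemma 4.** *Let $c=10^{-9}$ and $3\le R\le\bar n$, and let $T$ be an integer with $1\le T\le c\,\underline n\ln R/\ln\bar n$. For every deterministic method with at most $c\bar nT$ measurements and outputs in the unit ball, there is a problem in $\mathcal P_{\rm band}$ on which*

$$\|g(\hat x)_+\|\ge\frac1{160RT}.$$

**Proof.** Put $m'=\lfloor m/2\rfloor$, $\delta=\bar n^{-3}$ and $s=(T+1)^{-1/2}$. We use (3) with

$$G=\frac{G_0}{40R},\qquad h=\frac{h_0}{40R},\qquad\mu=\frac\delta{40R},\qquad\tau=2\mu.$$

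The remaining choices are given below. Matrices and vectors are padded with zeros to fit the size $m'\times n$.

| | $m\ge n$ | $m<n$ |
|---|---|---|
| $M$ | $m'-1$ | $n$ |
| $d$ | $\min\{n,K\}$ | $\min\{m',K\}$ |
| $(\beta_1,\dots,\beta_T)$ | $(1,\dots,1,1)$ | $(1,\dots,1,0)$ |
| $G_0$ | $B$ with the row $w_0^\top$ appended | $B^\top$ |
| $h_0$ | $(0,\dots,0,s)$ | $sw_0$ |
| $(\hat p,\hat q)$ | $(0,(\hat x_1,\dots,\hat x_d))$ | $(\hat x,0)$ |

The hypothesis forces $\underline n\ge10^9$. Hence $K\ge\bar n/7000$, $d\ge\underline n/7000$ and $7RT/\delta\le\bar n^5$. It follows that (4) holds and that the method makes at most $KT$ measurements. Take $B,W,Y$ from Theorem 1.

If $m\ge n$, then $J\mathbf 1=0$ and $WJ^\top\mathbf 1=w_0-w_T$. Put $\bar x=sW\mathbf 1$ and $\pi=(-Y\mathbf 1,1)$. By (5), $G_0^\top\pi$ is within $\delta/s$ of $w_T$, which is orthogonal to $\hat x$.

If $m<n$, then $WJ^\top\mathbf 1=w_0$ and $YJ\mathbf 1=y_T$. Put $\bar x=sY\mathbf 1$ and $\pi=W\mathbf 1$. By (5), $G_0^\top\pi$ is within $\delta/s$ of $y_T$, which is orthogonal to $\hat x$.

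In both cases,

$$\|\bar x\|\le1,\quad\|G_0\bar x-h_0\|\le\delta,\quad\|\pi\|=1/s,\quad\pi^\top h_0=s,\quad|\pi^\top G_0\hat x|\le\delta/s.\tag{14}$$

We check that the problem belongs to $\mathcal P$. By (14), $g_j(\bar x)\le-\mu$ for all $j$. Thus A1 holds, a saddle point exists, and $\|x^*\|\le\|\bar x\|\le1$. The inequalities

$$0\le F(x^*)\le L(\bar x,\lambda^*)\le\mu/2-\mu\sum_j\lambda_j^*$$

give A3. Since $\|G_0\|\le25R$, the Jacobian of $g$ has norm at most $25\sqrt2/40<1$, which gives A2.

Finally, (14) implies $\|G_0\hat x-h_0\|\ge s^2-\delta$. Therefore

$$\|g(\hat x)_+\|\ge\|G\hat x-h\|-\tau\sqrt m\ge\frac{s^2-3\delta\sqrt m}{40R}\ge\frac1{160RT}.\qquad∎$$

**Proof of Theorem 2.** For the lower bound in (i), apply Lemma 4 with $R=3$ and $T=\lfloor1/(500\varepsilon)\rfloor$. For (ii), take $R=\bar n$ and $T=\lfloor c\,\underline n\rfloor$. For large $C$, both choices are admissible and give a violation greater than $\varepsilon$.

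The upper bound in (ii) follows by identifying all coefficients.

For the upper bound in (i), apply F1 on $\{\|x\|\le1\}\times\{\lambda\ge0,\ \|\lambda\|\le2\}$. The vector $\nabla_\lambda L=g(x)$ is obtained exactly from $m+1$ values. By A2, forward differences with step $t\le1$ give $\nabla_xL$ from $n+1$ values, with error at most $t\sqrt n$. The extragradient steps are Lipschitz uniformly over the class. For a given number of steps, a small enough $t$ therefore makes the effect of these errors arbitrarily small.

After $O(1/\varepsilon)$ steps, the duality gap is at most $\varepsilon$. Since $L(x^*,\lambda)\le F(x^*)$ for all $\lambda\ge0$, this gives

$$F(\hat x)+2\|g(\hat x)_+\|\le F(x^*)+\varepsilon.$$

By A3, $F(\hat x)\ge F(x^*)-\|g(\hat x)_+\|$. The two inequalities show that $\hat x$ is an $\varepsilon$-solution. ∎

**Remark 1.** For the bilinear game $\lambda^\top(Gx-h)$ on two unit balls, the duality gap is at least $\|G\hat x-h\|-\|G\bar x-h\|\ge(s^2-2\delta)/(40R)$. The lower bounds of Theorem 2 thus also hold for deterministic methods in the bilinear setting of Dorn et al. (2026).

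### 4.2 Regular problems

The problems in Lemma 4 have thin feasible sets and weakly curved objectives. For $n\ge2m$, the next result shows that neither feature is needed.

**Theorem 3.** *Let $n\ge2m$ and $0<\varepsilon\le1/16$. There is an absolute constant $C$ such that the following hold.*

*(i) If $\kappa\ge600$ and $m\ge C\kappa\ln^2(\kappa/\varepsilon)$, then $N(\mathcal P_{\rm reg}(\kappa),\varepsilon)=\Theta(n\kappa\ln(1/\varepsilon))$.*

*(ii) If $m\ge C$ and $\kappa\ge m^2$, then $N(\mathcal P_{\rm reg}(\kappa),\varepsilon)=\Theta(nm)$.*

**Proof.** *Upper bounds.* Since $F$ is known and $L-F$ is affine in each argument, the vectors $A^\top\lambda$ and $b-Ax$ are obtained exactly from $O(n+m)$ values. A vector $\lambda$ of arbitrary sign is handled through its positive and negative parts. Apply F2 to $AA^\top\lambda=b$, starting at $2\cdot\mathbf 1$, and return $(A^\top\lambda,\lambda)$. This gives the upper bound in (i). Identification gives it in (ii).

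*A family of hard problems.* Let $R\ge3$ be such that $\sigma=\kappa/(48R)\ge4$. Put

$$M=n-m,\quad d=\min\{m-1,K\},\quad\delta=\varepsilon/\kappa^2,\quad T=\big\lfloor\tfrac\sigma2\ln\tfrac1\varepsilon\big\rfloor-1,$$

and let all $\beta_k=1$. Note that $T\ge\frac\sigma4\ln\frac1\varepsilon$. We claim that, whenever (4) holds, $N\le KT/2$ measurements do not suffice.

Define $\omega>0$ by $2\cosh\omega-2=\sigma^{-2}$, so that $\omega\le1/\sigma$. Let $\xi_k$, $k=\overline{0,T}$, be a positive multiple of $\cosh((T+\frac12-k)\omega)$, normalized by $\|\xi\|=1/2$. Direct substitution gives

$$(I+\sigma^2J^\top J)\xi=(\nu,0,\dots,0)^\top,\qquad\nu=\xi_0+\sigma^2(\xi_0-\xi_1).$$

Fix $U\in\mathbb R^{m\times d}$ with orthonormal columns orthogonal to $\mathbf 1$, and set

$$A=\Big[\tfrac1{48R}UB^\top,\ \tfrac1\kappa I\Big],\qquad b=\kappa^{-2}(2\cdot\mathbf 1+\nu Uw_0).$$

Take $B,W,Y$ from Theorem 1, with $\hat p=0$ and $\hat q=U^\top\hat\lambda$. Then $\kappa^{-2}I\preceq AA^\top\preceq(\frac14+\kappa^{-2})I\preceq I$. The solution of $AA^\top\lambda^*=b$ is

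$$\lambda^*=2\cdot\mathbf 1+Uu,\qquad u=\nu(I+\sigma^2B^\top B)^{-1}w_0.$$

From (5) and $\|J\|\le2$, we get $\|B^\top BW-WJ^\top J\|\le(24R+2)\delta$. Consequently,

$$\|u-W\xi\|\le\sigma^2(12R+1)\delta\le\varepsilon/500.$$

In particular, $\|u\|\le1$. So $\lambda^*$ is positive, it is the Lagrange multiplier, and the problem belongs to $\mathcal P_{\rm reg}(\kappa)$.

The sequence $\xi_k$ is positive and decreasing, and at least half of its indices satisfy $k\ge T/2$. Hence

$$\Big(\sum_{k\ge T/2}\xi_k^2\Big)^{1/2}\ge\frac{\xi_T}{\sqrt8\,\xi_0}\ge\frac13e^{-(T+1)/\sigma}\ge\frac{\sqrt\varepsilon}3\ge\frac{4\varepsilon}3.$$

Since $\hat q\perp w_k$ for all these indices,

$$\|\hat\lambda-\lambda^*\|\ge\|\hat q-u\|\ge4\varepsilon/3-\varepsilon/500>\varepsilon.$$

This proves the claim.

*Choice of parameters.* For large $m$, we have $d\ge m/3000$ and $K=\Theta(n)$.

For (i), take $R=3$. Then $T=\Theta(\kappa\ln(1/\varepsilon))$ and $\ln(7RT/\delta)=O(\ln(\kappa/\varepsilon))$. Thus (4) holds when $C$ is large.

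For (ii), the complexity is nondecreasing in $\kappa$ and in $1/\varepsilon$. It therefore suffices to treat $\varepsilon=1/16$ and $\kappa=48cm^2$, with $c=10^{-9}$. Take $R=m$, so that $\sigma=cm\ge4$ for large $m$. Then $T=\Theta(m)$, $T\le2cm$ and $7RT/\delta\le m^6$. Again (4) holds, and $KT/2=\Theta(nm)$. ∎

**Remark 2.** Theorem 1 allows arbitrary linear measurements. The lower bounds therefore remain valid if a measurement is a demodulated signal $\int\varphi(t)L(x(t),\lambda(t))\,dt$, provided that the weight and the path are chosen before that measurement begins. They do not apply to an ideal sensor that supplies a continuum of exact values at no cost.

## 5. RANDOM PROBING

We now let the measurement points depend on random numbers that are independent of the problem.

**Theorem 4.** *(i) A randomized method with $200(n+1)^2$ measurements finds a $1/(nm)$-solution of any problem in $\mathcal P_{\rm band}$ with probability at least $1-2e^{-n/2}$.*

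*(ii) For $0<\varepsilon\le1/16$, a randomized method with $O(m^2+n\ln(\kappa/\varepsilon))$ measurements finds an $\varepsilon$-solution of any problem in $\mathcal P_{\rm reg}(\kappa)$ with probability at least $1-2e^{-m/2}$.*

**Proof.** (i) For a vector $z$ with positive and negative parts $z_+$ and $z_-$, we have

$$2z^\top(Gx-h)=L(x,(z_+,z_-))-L(x,(z_-,z_+)),$$

where the last multiplier is set to zero if $m$ is odd. Take $S$ from F3 with $k=n+1$. Apply the identity to each row of $S$, at the origin and at the $n$ coordinate vectors. This yields $SG$ and $Sh$.

Let $\hat x$ minimize $\|S(Gx-h)\|$ over the unit ball. On the event of F3 for the column space of $[G,h]$,

$$\|g(\hat x)_+\|\le\|G\hat x-h\|\le\tfrac32\|Gx^*-h\|\le\tfrac32\tau\sqrt{m/2}\le\frac1{nm}.$$

Also, $F(\hat x)-F(x^*)\le\mu/2\le1/(nm)$.

(ii) Take $S$ from F3 with $k=m$ and $n$ columns. The entries of $b$ and $AS^\top$ cost $O(m^2)$ measurements. Put $H=AS^\top SA^\top$. On the event of F3 for the range of $A^\top$,

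$$0.64\,AA^\top\preceq H\preceq1.44\,AA^\top.$$

Starting from $2\cdot\mathbf 1$, iterate

$$\lambda\leftarrow\lambda+H^{-1}(b-AA^\top\lambda).$$

Each step costs $O(n)$ measurements, because $m\le n$, and multiplies $\|A^\top(\lambda-\lambda^*)\|$ by at most $3/5$. After $k$ steps, $(A^\top\lambda,\lambda)$ is within $(1+\kappa)(3/5)^k$ of the saddle point. ∎

For a fixed large $n$ and accuracy $1/(nm)$, the deterministic cost on $\mathcal P_{\rm band}$ thus grows linearly in $m$, while the randomized cost stays bounded. On the regular class with $n=\kappa=m^2$ and $\varepsilon=1/16$, the two costs are $\Theta(m^3)$ and $O(m^2\ln m)$.

## 6. CONCLUSION

With separate sensors, affine constraints are identified from $n+1$ samples of $m$ numbers each. Theorems 2(ii) and 3(ii) show that, in the worst case, a deterministic scheme that broadcasts only sampled Lagrangian values needs the same order of numbers in total. In the regimes of Theorems 2(i) and 3(i), spending about $n+m$ values on each gradient of an optimal first-order method is best possible up to a constant. When $n$ and $m$ are far apart, random excitation avoids the $nm$ cost on both affine classes.

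The constants are large and have not been optimized. We have not determined the deterministic complexity for nonlinear constraints at accuracies below the range of Theorem 2(i).
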